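\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Xc}{X_{\mathrm{cr}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Exact Matching of Two Samples by Lipschitz Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GAN estimator of optimal transport maps due to Gonz\'alez-Sanz, De Lara, B\'ethune and Loubes relaxes a hard constraint: that a Lipschitz generator send one sample of size $n$ in $\R^d$ exactly onto another. This paper shows that the Lipschitz constant needed to meet the hard constraint is polylogarithmic. With high probability it is at least $c(\log n)^{1/d}$, so no fixed bound is enough, however large the network. Conversely, for $d\geq2$ and bi-Lipschitz images of the uniform distribution on a cube, $C(\log n)^7$ suffices, whereas classical matching theory only gives about $n^{1/d}$. For every larger $L$, the best $L$-Lipschitz matching lies at uniform distance $1/L+n^{-1/d}$ from the optimal transport map, up to logarithmic factors. As a consequence, under a polylogarithmic Lipschitz bound, the GAN estimator converges uniformly in probability for all penalty weights above a constant, including $+\infty$.
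\end{abstract}

\section{Introduction}

Given two probability distributions $P$ and $Q$ on $\R^d$ with densities and bounded supports, the \emph{optimal transport map} $T_0$ is the almost everywhere unique solution to
\[
\min_{T:\ T_\sharp P=Q}\ \int\norm{x-T(x)}^2\,\mathrm dP(x),
\]
where $T_\sharp P$ is the image of $P$ under $T$ \citep{brenier}. In statistics it must be recovered from independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, with empirical measures $P_n$ and $Q_n$. Nearly minimax estimators are known under regularity assumptions \citep{hutter,manole}, including neural networks fitted by regression to a discrete transport plan \citep{kim}.

\citet{source} take a more direct route. They start from the empirical Monge problem over a class $\G_n$ of Lipschitz neural networks,
\begin{equation}\label{hard}
\min_{G\in\G_n:\ G_\sharp P_n=Q_n}\ \norm{I-G}^2_{L^2(P_n)},
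\end{equation}
set it aside as intractable, and study instead the generative adversarial (GAN) problem
\begin{equation}\label{soft}
\min_{G\in\G_n}\ \norm{I-G}^2_{L^2(P_n)}+\lambda\,\W_n(G_\sharp P_n,Q_n),
\end{equation}
where $\W_n$ is a neural approximation of the Wasserstein-1 distance. They prove uniform convergence to $T_0$ when the Lipschitz bound is fixed and $\lambda=\lambda_n$ tends to infinity slowly enough, namely $\lambda_n=o(n^{1/d})$ for $d>2$. How far can this be pushed towards Problem~\eqref{hard}? The first question is whether that problem has a feasible point at all. It is governed by
\[
L^\star_n:=\min\{\Lip(F):\ F_\sharp P_n=Q_n\}.
\]

Matching theory gives little information on $L_n^\star$. For uniform samples in a cube of dimension $d\geq2$, some bijection moves every point by at most $n^{-1/d}$, up to logarithms \citep{leighton,shor}. But the two closest source points are only about $n^{-2/d}$ apart, so the resulting bound on $L^\star_n$ is about $n^{1/d}$. To do better, each unusually tight cluster of source points must be steered onto a comparable cluster of target points, which may be far away. This has to be done at all scales at once, while using every target exactly once.

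In this paper we prove that, for $d\geq 2$ and under regularity assumptions, with high probability
\[
c\,(\log n)^{1/d}\ \leq\ L^\star_n\ \leq\ C\,(\log n)^{7}.
\]
Thus Problem~\eqref{hard} is infeasible in the setting of \citet{source}, and becomes feasible after a polylogarithmic increase of the Lipschitz bound. We also find the trade-off between regularity and accuracy. For $L\geq C(\log n)^7$, up to logarithmic factors,
\[
\min_{F_\sharp P_n=Q_n,\ \Lip(F)\leq L}\ \max_i\norm{F(x_i)-T_0(x_i)}\ \approx\ \frac1L+\frac1{n^{1/d}}.
\]
Finally, a polylogarithmic Lipschitz bound removes the upper restriction on $\lambda$ in \eqref{soft} altogether, and makes \eqref{hard} a uniformly consistent estimator.

The closest work is that of \citet{bbtz}. For two uniform samples on an interval, they show that the least distortion $\Lip(F)\Lip(F^{-1})$ of a bijection is $n^{2/3}$ up to logarithms. They treat close pairs first and use oscillating maps, as we do, and our Proposition~\ref{pair} is their closest-pair argument. Their problem is two-sided and one-dimensional, and it implies neither of our bounds on $L^\star_n$. \citet{dymond} maps random subsets of a lattice onto a regular grid with a polylogarithmic Lipschitz constant. \citet{basu} and \citet{basu2} construct rough isometries between independent random sets by multiscale arguments. Very close points, which are our main difficulty, are excluded by the lattice in the first case and absorbed by an additive error in the second. To our knowledge, neither the divergence of $L^\star_n$ nor a subpolynomial upper bound has appeared in the literature. Our upper bound uses the threshold theorem of \citet{fknp}. Applying that theorem to a random embedding is a standard strategy in graph theory \citep{pham}; the work here is to construct and analyse a suitable random Lipschitz map.

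\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{lnn} recalls GroupSort networks and shows that they interpolate Lipschitz data exactly.
\item Section~\ref{exact} gives the assumptions, the bounds on $L^\star_n$, and the trade-off with accuracy.
\item Section~\ref{gan} draws the consequences for the GAN estimator.
\end{enumerate}
All proofs are in the appendix.

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\#$ for cardinality and $\vol$ for Lebesgue measure. The closed centered Euclidean ball of radius $r$ is $B_r$, and $\mathcal P_{B_r}$ is the projection onto it. We set $U:=[0,1]^d$. The Lipschitz constant of $F$ is $\Lip(F)$, and the Wasserstein-1 distance is $\W$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and on the data of the assumptions in Section~\ref{setup}.

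\section{Lipschitz neural networks}\label{lnn}

The GroupSort activation $\sigma_2$ cuts a vector into consecutive pairs and sorts each pair \citep{anil,tanielian}. A GroupSort network is a composition $N=h_l\circ\dots\circ h_1$ with $h_1(x)=W_1x+b_1$ and $h_j(x)=W_j\sigma_2(x)+b_j$ for $j\geq2$. Fix $L_0\geq2$. We use the weight constraints of \citet{source}.
\begin{description}
\item[(C)] The rows of $W_1$ have Euclidean norm at most $1$, the rows of $W_2,\dots,W_l$ have $\ell^1$ norm at most $1$, and $|b_j|\leq2L_0$ for all $j$.
\end{description}
Under (C) each output coordinate is $1$-Lipschitz, so a network with $d$ outputs is $\sqrt d$-Lipschitz for the Euclidean norm.

Let $J:=\lceil\log_2n\rceil$. Let $\mathcal N_n$ be the class of networks from $\R^d$ to $\R^d$ satisfying (C), with hidden widths $d4^J,d4^J/2,\dots,2d$. They have depth $2J+1$ and at most $8dn^2$ hidden neurons.

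\begin{lemma}\label{network}
Let $L\geq1$, and let $F$ be an $L$-Lipschitz map from $n$ points of $B_{L_0}$ into $B_{L_0}$. Then some $N\in\mathcal N_n$ satisfies $LN=F$ on these points.
\end{lemma}

We call \emph{interpolant} a bijection from $\{x_1,\dots,x_n\}$ onto $\{y_1,\dots,y_n\}$. By Lemma~\ref{network}, the feasibility of Problem~\eqref{hard} reduces, up to the factor $\sqrt d$, to a question on the Lipschitz constants of interpolants.

\section{Exact push-forward}\label{exact}

\subsection{Optimal transport setup}\label{setup}

Let $\Omega_P$ be the support of $P$. We consider three assumptions.
\begin{description}
\item[(S1)] The set $\Omega_P$ is the closure of a bounded Lipschitz domain, on which $P$ has a density with values in $[L_0^{-1},L_0]$.
\item[(S2)] There is a convex set $\tilde\Omega_P$ with $\Omega_P+B_{1/L_0}\subseteq\tilde\Omega_P\subseteq B_{L_0}$, on which $T_0=\nabla f_0$ for a $C^2$ function $f_0$. On this set $\norm{T_0}\leq L_0$, and the eigenvalues of $\nabla^2f_0$ lie in $[L_0^{-1},L_0]$.
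\item[(S3)] The measure $P$ is the image of the uniform distribution on $U$ under a bi-Lipschitz bijection $H:U\to\Omega_P$.
\end{description}
The first two are those of \citet{source}, without their bound on the second derivatives of $T_0$. They imply that $T_0$ is bi-Lipschitz and that $Q$ has a bounded density. Assumption (S3) is needed only for the upper bounds. It covers the uniform distribution on a cube, and every positive H\"older density on a closed ball \citep{dacorogna,griepentrog}.

\subsection{Lower bound}

\begin{theorem}\label{lower}
Let $d\geq1$ and assume (S1) and (S2). With high probability, $L^\star_n\geq c(\log n)^{1/d}$.
\end{theorem}

In particular, Problem~\eqref{hard} has no feasible point with high probability whenever the generators obey a fixed Lipschitz bound. This holds even if $P=Q$.

Comparing the two closest pairs does not prove this, because their lengths are of the same order. The obstruction comes from the number of shapes that a larger cluster can have. Each edge of a tree on $k$ points can live at about $\log n$ scales. There are therefore so many shapes that the source contains one whose expected number of occurrences is only $(C/\log n)^{k-1}$. The independent target sample must then contain this particular shape, and allowing each edge to stretch by $L$ gains only a factor $L^{d(k-1)}$. We take $k$ of order $\log\log n$.

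\subsection{Main theorem}

\begin{theorem}\label{main}
Let $d\geq2$ and assume (S1), (S2) and (S3). There is a constant $C_0$ such that, for every sequence $L_n\geq C_0(\log n)^7$, with high probability some $L_n$-Lipschitz interpolant $F_n$ satisfies
\begin{align}
\max_{i}\norm{F_n(x_i)-T_0(x_i)}&\leq C\left(\frac{(\log n)^7}{L_n}+\frac{\log n}{n^{1/d}}\right),\label{sup}\\
\norm{F_n-T_0}^2_{L^2(P_n)}&\leq C\left(\Big(\frac{(\log n)^7}{L_n}\Big)^{d+2}+\frac{(\log n)^2}{n^{2/d}}\right).\label{l2}
\end{align}
In particular, $L^\star_n\leq C_0(\log n)^7$ with high probability.
\end{theorem}

The proof does not match clusters one at a time. Looking only at the source, we build a random volume-preserving diffeomorphism that stirs the cube slightly at every scale, and we follow it by a fold that pulls close points apart. We show that the images of the points having a very close neighbour have small joint intensities of all orders. The theorem of \citet{fknp} then provides one realization that places all these points next to distinct targets. Since volume is preserved, the other points can be matched locally.

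The bound \eqref{sup} is optimal up to its logarithms, over the whole range of $L_n$.

\begin{proposition}\label{pair}
Let $d\geq1$ and assume (S1) and (S2). For every $\delta>0$ there is $c_\delta>0$ such that, for all large $n$ and each $L\geq1$, with probability at least $1-\delta$ every $L$-Lipschitz interpolant $F$ satisfies
\[
\max_i\norm{F(x_i)-T_0(x_i)}\geq c_\delta\left(L^{-1}+n^{-1/d}\right).
\]
\end{proposition}

\section{GAN estimator}\label{gan}

\subsection{GAN setup}

Set $\W_n(\mu,\nu):=\sup_{D\in\D_n}\int D\,\mathrm d(\mu-\nu)$. The discriminators and generators are as follows.
\begin{description}
\item[(G1)] The class $\D_n$ consists of $1$-Lipschitz functions and contains $0$. Up to an additive constant, every $1$-Lipschitz function on $B_{L_0}$ is within uniform distance $\epsilon_n$ of an element of $\D_n$.
\item[(G2)] The generators are $\G_n:=\{\mathcal P_{B_{L_0}}\circ(L_nN):N\in\mathcal N_n\}$, with $L_n\geq C_0(\log n)^7$.
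\end{description}
The GroupSort discriminators of \citet{source} satisfy (G1). The essential change is that the multiplier $L_n$ in (G2) grows. We write $G_{n,\lambda}$ for a solution to \eqref{soft} when $\lambda<\infty$, and $G_{n,\infty}$ for a solution to \eqref{hard}.

\subsection{Consistency for all large weights}

\begin{theorem}\label{consistency}
Let $d\geq2$ and assume (S1)--(S3), (G1) and (G2). With high probability, simultaneously for all $\lambda\in[4L_0,+\infty]$, solutions $G_{n,\lambda}$ exist and all of them satisfy
\[
\sup_{\Omega_P}\norm{G_{n,\lambda}-T_0}^{d+2}\leq C\left(\frac{(\log n)^{7(d+2)}}{L_n^2}+L_n^d\,\frac{(\log n)^2}{n^{2/d}}+L_n^d\,\epsilon_n\right).
\]
\end{theorem}

For example, take $L_n=(\log n)^{4(d+2)}$ and $\epsilon_n\leq n^{-\gamma}$ for some $\gamma>0$. The uniform error is then at most $C/\log n$ with high probability, whatever the weight $\lambda\geq4L_0$. For $\lambda=\infty$ this logarithmic behaviour cannot be avoided: by Proposition~\ref{pair} the error is at least of order $1/L_n$, and by Theorem~\ref{lower} the estimator ceases to exist when $L_n=o((\log n)^{1/d})$.

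\section{Conclusion}

The consistency theorem of \citet{source} cannot be extended to the exact push-forward constraint with a fixed Lipschitz bound. Under (S3) and for $d\geq2$, it can with a polylogarithmic one, with convergence in probability in place of almost sure convergence. The best uniform accuracy of an exact $L$-Lipschitz matching is then $1/L+n^{-1/d}$ up to logarithms.

We do not determine the exponent of $\log n$ in $L^\star_n$, which lies between $1/d$ and $7$. Our upper bound does not cover $d=1$, nor all densities allowed by (S1). It is an existence result, and finding such matchings efficiently remains open.

\appendix

\section{Proof of Lemma~\ref{network}}

Call the points $x_1,\dots,x_n$. Set $u_{ij}:=(x_j-x_i)/\norm{x_j-x_i}$ for $j\neq i$, and $u_{ii}:=0$. For each coordinate $\alpha$, consider the following finite version of McShane's extension:
\[
N_\alpha(x):=\min_i\max_j\big\{F_\alpha(x_i)/L+\langle u_{ij},x-x_i\rangle\big\}.
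\]
At $x=x_k$ the inner maximum equals $F_\alpha(x_i)/L+\norm{x_k-x_i}$. As $F_\alpha$ is $L$-Lipschitz, $N_\alpha(x_k)=F_\alpha(x_k)/L$.

Repeat indices so that $i$ and $j$ each take $2^J$ values. The first layer computes the $d4^J$ affine functions above. Their slopes have norm at most $1$ and their offsets are at most $2L_0$ in absolute value. Each of the next $2J$ layers sorts pairs and keeps one entry per pair: the larger in the first $J$ layers, the smaller in the last $J$. This network belongs to $\mathcal N_n$. \qed

\section{Proof of Theorem~\ref{lower}}

The proof rests on the existence of a very unlikely tree in the source sample. For an edge $e=\{x,x'\}$, write $|e|:=|x-x'|$.

\begin{lemma}\label{tree}
Consider a Poisson process of unit intensity in a cube of volume $V$, and let $k$ be the power of two in $[\log\log V,2\log\log V)$. With probability tending to $1$ as $V\to\infty$, some tree on $k$ distinct points of the process satisfies
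\[
V\prod_{e}|e|^d\leq(C/\log V)^{k-1}.
\]
\end{lemma}

\begin{proof}
We define volumes $V_j$ and numbers $A_j$ recursively. Let $\Pi_j$ be the minimum of $\prod_e|e|^d$ over trees on $2^j$ distinct points of the process in a cube of volume $V_j$, with $\min\emptyset=\infty$. We maintain the inequality
\begin{equation}\label{induction}
\Prob(\Pi_j\leq t)\geq\min\{A_jV_jt,\ 1/2\}\qquad\text{for all }t>0.
\end{equation}
A cube of volume $V_1:=2$ contains at least two points with probability greater than $1/2$. Two uniform points in it satisfy $|x-x'|^d\leq t$ with probability at least $\min\{t/2,1\}$. So \eqref{induction} holds for $j=1$ with $A_1:=1/8$.

Assume \eqref{induction} for $j$, and let $N$ be a large integer. Arrange $N^d$ cubes of volume $V_j$, indexed by $z\in\{1,\dots,N\}^d$, into one cube. Their minima $\Pi_{j,z}$ are independent. By the quantile transform, we may represent them through independent uniform variables $\xi_z\in[0,1]$ so that $\Pi_{j,z}\leq\xi_z/(A_jV_j)$ whenever $\xi_z\leq1/2$. If this holds at $z\neq z'$, joining the two optimal trees by an edge gives a tree on $2^{j+1}$ points with
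\begin{equation}\label{join}
\prod_e|e|^d\leq\frac{2^d\,|z-z'|^d\,\xi_z\xi_{z'}}{A_j^2V_j}.
\end{equation}
Put $p:=N^{-d}$ and let $0<u\leq p^3$. Let $E_{z,z'}$ be the event that $z,z'$ are exactly the indices with $\xi\leq p$, and that $|z-z'|^d\xi_z\xi_{z'}\leq u$. These events are disjoint for distinct unordered pairs. For $0<u'\leq p^3$,
\[
\Prob(\xi_z\leq p,\ \xi_{z'}\leq p,\ \xi_z\xi_{z'}\leq u')=u'\big(1+\log(p^2/u')\big)\geq u'\log N.
\]
Moreover $(1-p)^{N^d}\geq1/4$ and $\sum_{z\neq z'}|z-z'|^{-d}\geq cN^d\log N$. Hence one of the events $E_{z,z'}$ occurs with probability at least $cN^d(\log N)^2u$.

Now arrange $N^{2d}$ of these larger cubes into a cube of volume $V_{j+1}:=N^{3d}V_j$. By \eqref{join}, independence, and the inequality $1-\exp(-x)\geq\frac12\min\{x,1\}$,
\[
\Prob\Big(\Pi_{j+1}\leq\frac{2^du}{A_j^2V_j}\Big)\geq\frac12\min\{cN^{3d}(\log N)^2u,\ 1\}.
\]
For large $N$ the right side equals $1/2$ at $u=p^3$. By monotonicity the inequality therefore holds for all $u>0$. This proves \eqref{induction} for $j+1$, with $A_{j+1}:=cA_j^2(\log N)^2$.

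Write $k=2^{j_*}$. At step $j<j_*$ choose $N=\lfloor V^{2^{-j}/(6d)}\rfloor$. These integers tend to infinity uniformly in $j<j_*$, they satisfy $\log N\geq c2^{-j}\log V$, and $V_{j_*}\leq2\sqrt V$. The numbers $a_j:=A_j(\log V)^2$ obey $a_{j+1}\geq c4^{-j}a_j^2$. Taking logarithms, dividing by $2^{j+1}$ and summing gives $2^{-j_*}\log a_{j_*}\geq\frac12\log a_1-C$. That is,
\[
A_{j_*}\geq(c\log V)^k/(\log V)^2.
\]
The cube of volume $V$ contains at least $2^{-d}V/V_{j_*}$ disjoint cubes of volume $V_{j_*}$. Apply \eqref{induction} to each with $t=\log V/(A_{j_*}V)$, noting that $A_{j_*}V_{j_*}t\to0$. With probability at least $1-\exp(-2^{-d}\log V)$, one of them contains a tree with
\[
V\prod_e|e|^d\leq(\log V)^3/(c\log V)^k.
\]
Since $\log V\leq\exp(k)$ and $k\geq2$, this is at most $(C/\log V)^{k-1}$.
\end{proof}

We now prove the theorem. Fix a cube inside $\Omega_P$. Keeping a Poisson number of source points, of mean $n/2$, and then thinning, we can couple the source sample so that with high probability it contains a Poisson process of intensity $n/(2L_0)$ on this cube. After rescaling, Lemma~\ref{tree} gives with high probability a tree on $k=k_n\to\infty$ source points such that
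\[
n\prod_e\big(n|e|^d\big)\leq(C/\log n)^{k-1}.
\]
Condition on the source sample and fix such a tree. An $L$-Lipschitz interpolant sends its vertices to distinct target points, and sends the endpoints of each edge $e$ to within distance $\sqrt dL|e|$ of each other. Since $Q$ has a bounded density, integrating from the leaves bounds the expected number of such assignments by
\[
n^k\prod_e\big(CL^d|e|^d\big)\leq\big(CL^d/\log n\big)^{k-1}.
\]
For $L=c(\log n)^{1/d}$ with $c$ small, this is at most $2^{1-k}$, which tends to $0$. \qed

\section{Proof of Theorem~\ref{main}}

Write $m:=\log n$ and assume that $n$ is large. In the next proposition and its proof, distances and Lipschitz constants refer to the maximum norm, and constants depend only on $d$.

\begin{proposition}\label{cube}
Let $d\geq2$ and $\eta=\eta_n\in(0,1/2]$. Let $X$ and $Y$ be independent uniform samples of size $n$ in $U$. With high probability there is a bijection $f:X\to Y$ with $\Lip(f)\leq Cm^7/\eta$ and
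\[
\max_{x\in X}|f(x)-x|\leq C\big(\eta+mn^{-1/d}\big),\qquad
\frac1n\sum_{x\in X}|f(x)-x|^2\leq C\big(\eta^{d+2}+m^2n^{-2/d}\big).
\]
\end{proposition}

To deduce the theorem, take $X=\{H^{-1}(x_i)\}$, $Y=\{(T_0\circ H)^{-1}(y_i)\}$ and $F_n=T_0\circ H\circ f\circ H^{-1}$. Both $H$ and $T_0$ are bi-Lipschitz. It therefore suffices to choose $\eta=C_0m^7/(2L_n)$ with $C_0$ large enough.

We prove the proposition in six steps. Fix $\ell\in[mn^{-1/d},2mn^{-1/d}]$ with $1/\ell$ an integer, and set
\[
\theta:=\eta m^{-6},\qquad r_0:=\theta n^{-1/d},\qquad\Lambda:=m\eta^{-d}.
\]
Fix an odd integer $K\in[\ell/r_0,3\ell/r_0]$. Then
\begin{equation}\label{parameters}
m/\theta\leq K\leq6m^7/\eta,\qquad\Lambda\theta^d=m^{1-6d},\qquad4r_0<\ell.
\end{equation}
A point of $X$ is \emph{crowded} if another point of $X$ lies within distance $r_0$ of it. Let $\Xc$ be the set of crowded points. For $x=(x^{(1)},\dots,x^{(d)})\in U$ and $r>0$, put
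\[
h_\alpha(x):=\min\{x^{(\alpha)},1-x^{(\alpha)}\},\qquad v(x,r):=\prod_{\alpha=1}^d\min\{h_\alpha(x),r\}.
\]
Away from the boundary $v(x,r)=r^d$. The general definition accounts for the reduced freedom of movement near a face.

\paragraph{Step 1: properties of the samples.} With high probability the following hold.
\begin{description}
\item[(T1)] Each of the two empirical measures can be coupled with the uniform distribution on $U$ so that no mass moves farther than $\ell$.
\item[(T2)] Distinct points of $X$ are at distance at least $n^{-2}$, and $h_\alpha(x)\geq n^{-2}$ for all $x\in X$ and all $\alpha$.
\item[(T3)] Every cube of side $\ell$ contains at most $Cm$ crowded points.
\end{description}
Property (T1) is known even with $\ell$ replaced by $Cm^{3/4}n^{-1/2}$ for $d=2$, and by $Cm^{1/d}n^{-1/d}$ for $d\geq3$ \citep{leighton,shor,garcia}. It implies that a ball of radius $10\ell$ contains at most $Cm^d$ points of $X$. It also implies that a subcube of $U$ of side at least $3\ell$ contains at least $m^d$ points of $X$. Property (T2) is a union bound.

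For (T3) it suffices to treat the at most $n$ cells of the grid of side $\ell$. Condition on the number of points of $X$ in the $\ell$-neighbourhood of a cell, which we may assume is at most $Cm^d$, and reveal these points one by one. Call a point \emph{late} if it falls within $r_0$ of an earlier one. Each point is late with conditional probability at most $Cm^d(r_0/\ell)^d\leq C\theta^d$. So there are more than $m$ late points with probability at most $(Cm^d\theta^d)^m\leq m^{-m}=o(1/n)$. A crowded point of the cell that is not late lies within $r_0$ of a late point. A ball of radius $r_0$ contains at most $2^d$ points that are not late. This proves (T3).

Next we control all clusters of $X$ at once. A \emph{pattern} $\tau$ is a finite rooted plane tree with the following labels. Each vertex $i$ is either marked or unmarked. For each coordinate $\alpha$, it carries a power of two $\sigma_{i\alpha}\in[n^{-2},1]$, and the pair $(i,\alpha)$ is declared either \emph{free} or \emph{pinned}. There are at most $4^k$ plane trees with $k$ vertices. Hence there are at most $(M/2)^k$ patterns with $k$ vertices, where $M=Cm^d$.

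A \emph{copy} of $\tau$ anchored at $z\in U$ is a choice of a point $x_i\in X$ for each vertex, and of a further point $x_i'\in X$ for each marked vertex. All these points must be distinct and satisfy
\begin{align*}
|x_i'-x_i|&\leq r_0&&\text{if $i$ is marked},\\
|x_i^{(\alpha)}-x_{i^-}^{(\alpha)}|&\leq\sigma_{i\alpha}&&\text{if $(i,\alpha)$ is free},\\
h_\alpha(x_i)&\leq\sigma_{i\alpha}&&\text{if $(i,\alpha)$ is pinned}.
\end{align*}
Here $i^-$ is the parent of $i$, and $x_{i^-}:=z$ if $i$ is the root. Let $N_\tau(z)$ be the number of copies. Integrating from the leaves gives
\[
\E N_\tau(z)\leq\omega(\tau):=(2\theta)^{d\,\#\{\text{marked vertices}\}}\prod_i\Big(n\prod_\alpha2\sigma_{i\alpha}\Big).
\]
Therefore $S(z):=\sum_\tau M^{-\#\tau}N_\tau(z)/\omega(\tau)$ has expectation at most $1$, where $\#\tau$ is the number of vertices. Define $\Gamma:=\{z\in U:S(z)\leq\Lambda\}$, so that
\begin{equation}\label{anchor}
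N_\tau(z)\leq\Lambda M^{\#\tau}\omega(\tau)\qquad\text{for all }z\in\Gamma\text{ and all }\tau.
\end{equation}
By Fubini's theorem and Markov's inequality, $\E\vol(U\setminus\Gamma)\leq1/\Lambda$. So the following holds with probability at least $1-1/m$.
\begin{description}
\item[(T4)] $\vol(U\setminus\Gamma)\leq\eta^d$.
\end{description}
A ball of radius $t\leq1$ centered in $U$ meets $U$ in volume at least $t^d$. Thus (T4) gives
\begin{equation}\label{distance}
\sup_{x\in U}\dist(x,\Gamma)\leq\eta,\qquad\int_U\dist(x,\Gamma)^2\,\mathrm dx\leq\eta^{d+2}.
\end{equation}

From now on we fix a sample $X$ with the properties (T1)--(T4), and we set
\[
R(x):=\ell+\dist(x,\Gamma).
\]
This function is $1$-Lipschitz. The sample $Y$ is not used before Step~5.

\paragraph{Step 2: a random volume-preserving map.} A \emph{site} is a pair $(z,s)$ such that $s\in[n^{-3},1/4]$ is a power of two, $z\in s\mathbb Z^d\cap U$ is not a vertex of $U$, and $4s\leq R(z)$. We attach a random local move to each site.

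Use the coordinates $u=(x-z)/s$. Let $\mathcal I$ be the set of indices $\alpha$ with $z^{(\alpha)}\in\{0,1\}$. The faces of $U$ that meet $\{|u|<1\}$ lie in the hyperplanes $\{u_\alpha=0\}$, $\alpha\in\mathcal I$. Choose $\beta\notin\mathcal I$, and choose $\gamma\neq\beta$, which is possible because $d\geq2$. Fix a smooth function $\chi$, compactly supported in $\{|u|<1\}$ and equal to $1$ on $\{|u|\leq3/4\}$. For $\alpha\neq\beta$ write $\nabla_\alpha^\perp g:=(\partial_\beta g)\mathbf e_\alpha-(\partial_\alpha g)\mathbf e_\beta$, where $(\mathbf e_\alpha)$ is the canonical basis. Define
\[
V_\alpha:=\begin{cases}
\nabla_\alpha^\perp(\chi u_\alpha u_\beta)&\text{if }\alpha\in\mathcal I,\\
\nabla_\alpha^\perp(\chi u_\beta)&\text{if }\alpha\notin\mathcal I\cup\{\beta\},\\
\nabla_\gamma^\perp(-\chi u_\gamma)&\text{if }\alpha=\beta.
\end{cases}
\]
These fields are divergence-free and tangent to the faces of $U$. On $\{|u|\leq3/4\}$ they equal $u_\alpha\mathbf e_\alpha-u_\beta\mathbf e_\beta$, $\mathbf e_\alpha$ and $\mathbf e_\beta$ respectively.

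Let $a:=c/m$ with $c$ small, and draw $t=(t_1,\dots,t_d)$ uniformly in $[-a,a]^d$, independently for each site. The local move follows each field $V_\alpha$ in turn for time $t_\alpha$, with $V_\beta$ last. For $|u|\leq2/3$, the coordinates of the image of $u$ are
\begin{equation}\label{move}
\begin{cases}
\exp(t_\alpha)\,u_\alpha&\text{if }\alpha\in\mathcal I,\\
u_\alpha+t_\alpha&\text{if }\alpha\notin\mathcal I\cup\{\beta\},\\
\exp\big(-\sum_{\alpha'\in\mathcal I}t_{\alpha'}\big)\,u_\beta+t_\beta&\text{if }\alpha=\beta.
\end{cases}
\end{equation}

Sites with the same $s$ and the same class of $z/s$ modulo $2\mathbb Z^d$ have disjoint supports. Together their moves form a \emph{layer}. A layer is a volume-preserving diffeomorphism of $U$ that preserves each face. It moves points by at most $Cas$, and its differential is within $Ca$ of the identity. Let $\Psi$ be the composition of all $O(m)$ layers, applied in order of increasing $s$.

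If the constant in $a$ is small enough, every partial composition and its inverse are $2$-Lipschitz. In particular, it changes each $h_\alpha$ by a factor of at most $2$. The layers of scale at most $s$ move a point by at most $Cas\leq s/8$ in total. If $(z,s)$ is a site of largest scale that moves the trajectory of $x$, then $|x-z|\leq2s$, and hence $R(x)\geq2s$. Therefore every realization satisfies $|\Psi(x)-x|\leq R(x)/2$, and so
\begin{equation}\label{displacement}
|\Psi(x)-x|\leq\tfrac12R(x)\leq R(\Psi(x))\leq2R(x).
\end{equation}

For a tuple $\mathbf x=(x_1,\dots,x_k)\in U^k$, define
\[
r_i(\mathbf x):=\min\Big\{R(x_i),\ \min_{j<i}|x_i-x_j|\Big\}.
\]

\begin{lemma}\label{density}
For distinct $x_1,\dots,x_k\in X$, the vector $(\Psi(x_1),\dots,\Psi(x_k))$ has a density $p_{\mathbf x}$ on $U^k$, and
\[
p_{\mathbf x}\leq\prod_{i=1}^k\frac{Cm^d}{v(x_i,r_i(\mathbf x))}.
\]
\end{lemma}

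\begin{proof}
Let $r:=\min\{r_k(\mathbf x),\max_\alpha h_\alpha(x_k)\}$. Then $v(x_k,r)=v(x_k,r_k(\mathbf x))$, and $r\geq n^{-2}$ by (T2). Take the power of two $s\in(r/16,r/8]$ and a point $z\in s\mathbb Z^d\cap U$ within $s/2$ of $x_k$. The vertices of $U$ are at distance at least $8s$ from $x_k$, and $R(z)\geq8s-s/2$. So $(z,s)$ is a site.

Condition on the parameters of all other sites. Before the layer of $(z,s)$ is applied, every point has moved by at most $s/8$. The images of $x_1,\dots,x_{k-1}$ are then outside the support of this site. Hence $\Psi(x_1),\dots,\Psi(x_{k-1})$ are determined by the conditioning. The image of $x_k$ satisfies $|u|\leq2/3$, and $s|u_\alpha|\geq h_\alpha(x_k)/2$ for $\alpha\in\mathcal I$. By \eqref{move}, its position after the layer has a conditional density at most
\[
\frac{C}{a^d\,s^{d-\#\mathcal I}\prod_{\alpha\in\mathcal I}h_\alpha(x_k)}\leq\frac{Cm^d}{v(x_k,s)}\leq\frac{Cm^d}{v(x_k,r)}.
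\]
The remaining layers are fixed volume-preserving bijections, so the same bound holds for $\Psi(x_k)$. The lemma follows by induction on $k$.
\end{proof}

\paragraph{Step 3: joint intensities of the crowded points.} Say that $\mathbf x$ \emph{reaches} $\mathbf w\in U^k$ if some realization of $\Psi$ sends each $x_i$ to $w_i$. We choose $p_{\mathbf x}$ so that it satisfies Lemma~\ref{density} everywhere and vanishes at tuples that $\mathbf x$ does not reach. Define
\[
\kappa_k(\mathbf w):=\sum_{\mathbf x}p_{\mathbf x}(\mathbf w),
\]
where the sum runs over ordered tuples of $k$ distinct crowded points.

Call two indices $i\neq j$ \emph{adjacent} if $|w_i-w_j|\leq4r_0$. Let $\iota(\mathbf w)$ be the number of isolated vertices of this graph. Let $\nu(\mathbf w)$ be $k$ minus its number of connected components. A component of size $j\geq2$ contributes $j-1$ to $\nu$, so $\iota+\nu\geq k/2$.

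\begin{lemma}\label{intensity}
For all $k\geq1$ and $\mathbf w\in U^k$, we have $\kappa_k(\mathbf w)\leq(Cnm^{-3/2})^k\,\theta^{-d\nu(\mathbf w)}$.
\end{lemma}

\begin{proof}
Write $r_i:=r_i(\mathbf w)$. We may assume that some tuple of distinct crowded points reaches $\mathbf w$. For any such tuple $\mathbf x$, Step~2 shows that the ratios $r_i(\mathbf x)/r_i$ and $h_\alpha(x_i)/h_\alpha(w_i)$ lie in $[1/2,2]$. Lemma~\ref{density} then gives
\begin{equation}\label{each}
p_{\mathbf x}(\mathbf w)\leq\prod_i\frac{Cm^d}{v(w_i,r_i)}.
\end{equation}

To count these tuples, we build from $\mathbf w$ alone a forest of patterns on $\{1,\dots,k\}$.
\begin{itemize}
\item If $r_i=R(w_i)$, make $i$ a root and choose an anchor $z_i\in\Gamma$ with $|z_i-w_i|\leq r_i$. Otherwise choose a parent $i^-<i$ with $|w_i-w_{i^-}|=r_i$. Order children by index.
\item Let $\sigma_{i\alpha}$ be the least power of two that is at least $2\min\{h_\alpha(w_i),r_i\}$. It lies in $[n^{-2},1]$ by (T2) and the ratio bounds above.
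\item Declare $(i,\alpha)$ pinned if $h_\alpha(w_i)<r_i$, and free otherwise.
\item Mark $i$ if it is isolated in the adjacency graph.
\end{itemize}
Let $\mathbf x$ be a tuple of distinct crowded points that reaches $\mathbf w$. If $i$ is not a root, then $|x_i-x_{i^-}|\leq2r_i$. If $i$ is a root, then $|x_i-z_i|\leq2r_i$ by \eqref{displacement}. In all cases $h_\alpha(x_i)\leq2h_\alpha(w_i)$. So the free and pinned constraints hold.

For each marked $i$, choose $x_i'\in X\setminus\{x_i\}$ within $r_0$ of $x_i$. Since $i$ is isolated, $|x_i-x_j|>2r_0$ for all $j\neq i$. The points $x_i'$ therefore differ from each other and from all the $x_j$. Thus the restriction of $\mathbf x$ to each tree extends to a copy of that pattern at its anchor. If there are $b$ roots, \eqref{anchor} bounds the number of tuples $\mathbf x$ by
\begin{equation}\label{count}
\Lambda^b\,\theta^{d\iota}\prod_i\big(CMn\,v(w_i,r_i)\big).
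\end{equation}

Two roots $i,j$ satisfy $|w_i-w_j|\geq\ell>4r_0$, so they are never adjacent. Each component of size at least two thus contains a vertex that is not a root, and $b\leq\iota+\nu$. Multiplying \eqref{each} by \eqref{count} and using \eqref{parameters}, we obtain
\[
\kappa_k(\mathbf w)\leq(Cm^{2d}n)^k(\Lambda\theta^d)^{\iota+\nu}\theta^{-d\nu}\leq\big(Cn\,m^{2d}\,m^{(1-6d)/2}\big)^k\theta^{-d\nu}.
\]
The exponent of $m$ is $1/2-d\leq-3/2$.
\end{proof}

\paragraph{Step 4: folding.} We now remove the factor $\theta^{-d\nu}$. Cut each interval $[j\ell,(j+1)\ell]\subseteq[0,1]$ into $K$ equal pieces. Let $\zeta$ map each piece affinely onto that whole interval, with slopes $K,-K,\dots,K$ in this order. As $K$ is odd, $\zeta$ is continuous on $[0,1]$. Let $Z:U\to U$ apply $\zeta$ to each coordinate, and put $\Phi:=Z\circ\Psi$. Then
\begin{equation}\label{fold}
\Lip(\Phi)\leq2K,\qquad|Z(w)-w|\leq\ell\quad\text{for all }w\in U.
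\end{equation}
Define $\tilde\kappa_k$ like $\kappa_k$, with $\Phi$ in place of $\Psi$. We claim that, for all $k\geq1$,
\begin{equation}\label{spread}
\tilde\kappa_k\leq(Cnm^{-3/2})^k\qquad\text{almost everywhere on }U^k.
\end{equation}

Almost every point has $K^d$ preimages under $Z$, and the Jacobian of $Z$ has absolute value $K^d$. So $\tilde\kappa_k(\mathbf y)=\E\kappa_k(\mathbf W)$, where the $W_i$ are independent and $W_i$ is uniform on $Z^{-1}(y_i)$. An interval of length $8r_0$ meets at most $26$ pieces of length $\ell/K$. Hence $W_i$ falls in any given ball of radius $4r_0$ with probability at most $(26/K)^d\leq C(\theta/m)^d$.

Suppose that $\tilde\kappa_k(\mathbf y)>0$. Then $y_i=\Phi(x_i)$ for some realization and some distinct points $x_i\in X$. The indices $i,j$ can be adjacent for $\mathbf W$ only if $|y_i-y_j|\leq3\ell$, which forces $|x_i-x_j|\leq10\ell$. By (T1), each $i$ thus has at most $Cm^d$ possible neighbours.

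A spanning forest of the adjacency graph has $\nu(\mathbf W)$ edges. By integration from the leaves, a given rooted forest with $j$ edges is contained in that graph with probability at most $(C(\theta/m)^d)^j$. A rooted forest is specified by choosing, for each vertex, either no parent or one of its possible neighbours. Summing over forests gives
\[
\E\,\theta^{-d\nu(\mathbf W)}\leq\big(1+Cm^d\cdot C(\theta/m)^d\cdot\theta^{-d}\big)^k\leq C^k.
\]
Together with Lemma~\ref{intensity}, this proves \eqref{spread}.

\paragraph{Step 5: placing the crowded points.} We use Theorem~1.6 of \citet{fknp}. It is stated there for the uniform law on a family of sets with repetitions allowed; the form below follows by rational approximation.

\begin{lemma}[\citealp{fknp}]\label{threshold}
There are an absolute constant $K_0$ and a sequence $\delta_n\to0$ with the following property. Let $A$ be a random subset of a finite set $\mathcal V$, with $\#A\leq n$ and $\Prob(A\supseteq\mathcal S)\leq q^{\#\mathcal S}$ for all $\mathcal S\subseteq\mathcal V$. Consider a uniformly random subset of $\mathcal V$ of a given size at least $K_0\,q\,(\log n)\,\#\mathcal V$. With probability at least $1-\delta_n$, it contains a value that $A$ takes with positive probability.
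\end{lemma}

Let $\mathcal V$ be the partition of $U$ into $n^{3d}$ cells of side $n^{-3}$, and let $A$ be the set of cells that meet $\Phi(\Xc)$. Integrating \eqref{spread} over a product of cells gives
\[
\Prob(A\supseteq\mathcal S)\leq q^{\#\mathcal S},\qquad q:=Cnm^{-3/2}/\#\mathcal V.
\]
By \eqref{spread} with $k=2$, two crowded points land in the same cell with probability at most $q^2\,\#\mathcal V=o(1)$. Condition on the absence of such a collision. The displayed bound remains true with $2q$ in place of $q$.

With high probability the points of $Y$ occupy $n$ distinct cells. Given this event, those cells form a uniformly random $n$-element subset of $\mathcal V$. Moreover $2K_0\,q\,m\,\#\mathcal V=Cnm^{-1/2}\leq n$. So by Lemma~\ref{threshold}, with high probability over $Y$, there are a realization of $\Psi$ and an injection $f:\Xc\to Y$ such that
\begin{equation}\label{placed}
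|f(x)-\Phi(x)|\leq n^{-3}\qquad\text{for all }x\in\Xc.
\end{equation}
The failure probability tends to zero uniformly in the sample $X$ fixed in Step~1. We now fix $Y$ satisfying (T1) as well, together with such a realization and such an injection.

\paragraph{Step 6: completing the bijection.} The map $\Psi$ is $2$-Lipschitz and preserves volume. By (T1), the empirical measures of $\Psi(X)$ and $Y$ can therefore be coupled within distance $3\ell$. By Birkhoff's theorem, there is a bijection $g:X\to Y$ with $|g(x)-\Psi(x)|\leq3\ell$ for all $x$.

Consider the injection $\pi:=g^{-1}\circ f$ from $\Xc$ to $X$. By \eqref{fold} and \eqref{placed}, $|\Psi(\pi(x))-\Psi(x)|\leq5\ell$, so $|\pi(x)-x|\leq10\ell$. We extend $\pi$ to a permutation of $X$.

Tile $U$ by equal cubes of side between $3\ell$ and $6\ell$, called blocks. Each block contains at least $m^d$ points of $X$. By (T3), there are at most $Cm$ crowded points $x$ such that $x$ or $\pi(x)$ lies in a given block. For each crowded $x$, add one assignment in the reverse direction: take a point in the block of $\pi(x)$ that has no image yet, and send it to a point in the block of $x$ that has no preimage yet. This is possible because $m=o(m^d)$. Afterwards, each block has as many points without an image as points without a preimage. Match them arbitrarily within the block. The resulting permutation satisfies $|\pi(x)-x|\leq22\ell$.

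The bijection $g\circ\pi$ extends $f$, and we denote it by $f$ too. For all $x\in X$,
\begin{equation}\label{final}
|f(x)-\Psi(x)|\leq47\ell,\qquad|f(x)-\Phi(x)|\leq48\ell.
\end{equation}
Let $x\neq x'$ be points of $X$. If both are crowded, then \eqref{fold}, \eqref{placed} and (T2) give
\[
|f(x)-f(x')|\leq2K|x-x'|+2n^{-3}\leq3K|x-x'|.
\]
Otherwise $|x-x'|>r_0\geq\ell/K$, and \eqref{final} gives
\[
|f(x)-f(x')|\leq2K|x-x'|+96\ell\leq98K|x-x'|.
\]
Hence $\Lip(f)\leq Cm^7/\eta$ by \eqref{parameters}.

Finally, \eqref{displacement} and \eqref{final} give $|f(x)-x|\leq\dist(x,\Gamma)+48\ell$. By (T1),
\[
\frac1n\sum_{x\in X}\dist(x,\Gamma)^2\leq2\int_U\dist(x,\Gamma)^2\,\mathrm dx+2\ell^2.
\]
Both displacement bounds now follow from \eqref{distance}. This proves Proposition~\ref{cube}, and with it Theorem~\ref{main}. \qed

\section{Proof of Proposition~\ref{pair}}

Let $b>0$ be small. For large $n$, partition $B_{L_0}$ into at most $bn^2$ sets of diameter at most $C_bn^{-2/d}$. By Maclaurin's inequality, the probability that the source points fall in distinct sets is largest when the sets are equally likely. It is therefore at most $\exp(-n(n-1)/(2bn^2))\leq\exp(-1/(4b))$. Choose $b$ so that this is at most $\delta/2$.

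Condition on a source sample containing two points $x\neq x'$ with $\norm{x-x'}\leq C_bn^{-2/d}$. Suppose that an $L$-Lipschitz interpolant satisfies $\norm{F(x)-T_0(x)}\leq t$. Then some target lies within $t$ of $T_0(x)$, and a second target lies within $LC_bn^{-2/d}$ of the first. Since $Q$ has a bounded density, this has probability at most
\[
C\min\{nt^d,\ (tLC_b)^d\}.
\]
This is at most $\delta/2$ for $t=c_\delta(L^{-1}+n^{-1/d})$ with $c_\delta$ small. \qed

\section{Proof of Theorem~\ref{consistency}}

We work on the event where the conclusion of Theorem~\ref{main} and property (T1) hold. By Lemma~\ref{network}, the interpolant $F_n$ extends to an element of $\G_n$. The parameter set of $\G_n$ is compact, the objectives are continuous, and the feasible set of \eqref{hard} is closed and nonempty. So solutions exist for every $\lambda$.

Fix $\lambda\in[4L_0,\infty]$ and a solution $G=G_{n,\lambda}$. The penalty is nonnegative and vanishes at $F_n$. It also vanishes at $G$ if $\lambda=\infty$. In all cases,
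\begin{equation}\label{compare}
\norm{I-G}^2_{L^2(P_n)}+4L_0\W_n(G_\sharp P_n,Q_n)\leq\norm{I-F_n}^2_{L^2(P_n)}.
\end{equation}

\paragraph{Step 1: error on the sample.} We use the usual duality argument for the stability of transport maps \citep{hutter,manole}. Define
\[
f_0^*(y):=\sup_{x'\in\tilde\Omega_P}\{\langle x',y\rangle-f_0(x')\},\qquad\Delta(x,y):=f_0(x)+f_0^*(y)-\langle x,y\rangle.
\]
Let $x\in\Omega_P$, $y\in B_{L_0}$ and $w:=y-T_0(x)$, so that $\norm w\leq2L_0$. Then
\[
\Delta(x,y)=\sup_{x'\in\tilde\Omega_P}\Big\{\langle x'-x,w\rangle-\big[f_0(x')-f_0(x)-\langle T_0(x),x'-x\rangle\big]\Big\}.
\]
By (S2), the bracket lies between $\norm{x'-x}^2/(2L_0)$ and $L_0\norm{x'-x}^2/2$. The point $x'=x+w/(2L_0^2)$ belongs to $\tilde\Omega_P$. Consequently,
\begin{equation}\label{gap}
\frac{\norm{y-T_0(x)}^2}{4L_0^2}\leq\Delta(x,y)\leq\frac{L_0}2\norm{y-T_0(x)}^2.
\end{equation}
The function $\psi(y):=\norm y^2-2f_0^*(y)$ is $4L_0$-Lipschitz on $B_{L_0}$, and
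\[
\norm{x-y}^2=2\Delta(x,y)+\big(\norm x^2-2f_0(x)\big)+\psi(y).
\]
By (G1), $\W\leq\W_n+2\epsilon_n$ for probability measures on $B_{L_0}$. Hence
\[
\int\psi\,\mathrm d(G_\sharp P_n-Q_n)\geq-4L_0\big(\W_n(G_\sharp P_n,Q_n)+2\epsilon_n\big).
\]
Insert the last two displays in \eqref{compare} and use $(F_n)_\sharp P_n=Q_n$. This gives
\[
\int\Delta(x,G(x))\,\mathrm dP_n\leq\int\Delta(x,F_n(x))\,\mathrm dP_n+4L_0\epsilon_n.
\]
By \eqref{gap} and \eqref{l2}, we conclude that $\norm{G-T_0}^2_{L^2(P_n)}\leq C\mathcal E_n$, where
\[
\mathcal E_n:=\Big(\frac{(\log n)^7}{L_n}\Big)^{d+2}+\frac{(\log n)^2}{n^{2/d}}+\epsilon_n.
\]

\paragraph{Step 2: uniform error.} Let $t\leq2L_0$ be the maximum of $\norm{G-T_0}$ on $\Omega_P$, attained at $H(z)$ with $z\in U$. The map $(G-T_0)\circ H$ is $CL_n$-Lipschitz. Its norm is therefore at least $t/2$ at all points of $U$ within distance $r:=ct/L_n\leq1$ of $z$.

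If $r\geq2\ell$, then by (T1) this set contains a fraction at least $(r/2)^d$ of the points $H^{-1}(x_i)$. Step~1 then gives $t^{d+2}\leq CL_n^d\mathcal E_n$. If $r<2\ell$, then $t\leq CL_n\ell$, and since $d\geq2$,
\[
t^{d+2}\leq Ct^2\leq CL_n^2\ell^2\leq CL_n^d\mathcal E_n.
\]
In both cases we obtain the stated bound, with a constant that does not depend on $\lambda$. \qed

\end{document}
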